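# Generalized Split Feasibility Problem: A Short Proof of Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In real Hilbert spaces, Enyi, Ezeora, Ugwunnadi, Nwawuru and Mukiawa proposed an inertial viscosity method, with a Meir–Keeler contraction, for a generalized split feasibility problem over the solution set of a monotone inclusion. We give a short proof of their strong convergence theorem. The proof examines only the indices at which one weighted error increases. At these indices a single inequality gives both boundedness and the final contradiction, so no preliminary bound on the iterates and no lemma on recursive inequalities is needed. We correct two misprints in the algorithm and state two hypotheses that the original proof uses tacitly: demiclosedness for the demimetric map, and a step factor bounded away from 1. Examples show that the theorem is false if any one of these four amendments is omitted.

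*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 47H10.

*Key words and phrases.* Generalized split feasibility problem, monotone inclusion, viscosity approximation, Meir–Keeler contraction, demimetric map.

## 1. Introduction

The Split Feasibility Problem (SFP) goes back to Censor and Elfving [6]. Given nonempty closed convex sets $\mathcal C,\mathcal Q$ and a linear map $L$, it reads:

$$\text{find } u\in\mathcal C \text{ with } Lu\in\mathcal Q. \tag{1.1}$$

Censor *et al.* [7] replaced the two constraints by variational inequalities, and Moudafi [14] replaced them by monotone inclusions. Tian and Jiang [19] and Izuchukwu *et al.* [10] allowed an operator that is only monotone and Lipschitz continuous, and required $Lu$ to be fixed by a nonexpansive map. Enyi *et al.* [8] then considered the following Generalized Split Feasibility Problem (GSFP):

$$\text{find } u \text{ with } 0\in(A+B)u,\quad Tu=u,\quad SLu=Lu. \tag{1.2}$$

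Here $A$ is monotone and Lipschitz continuous, $B$ is maximal monotone, $T$ is demicontractive and $S$ is demimetric. Their method combines inertia, Tseng's splitting [20] and a viscosity step [13] with weights $\beta_n$. Their main result [8, Theorem 4.1] asserts that it converges in norm.

The usual proof of such a theorem has three stages. One bounds the iterates by induction, derives a recursive inequality for the squared error, and applies a lemma on real sequences. The last stage typically splits into two cases, handled by the lemmas of Xu [21] and Maingé [11]. This is done either directly, as in Aoyama and Toyoda [2], or through the combined lemmas of Saejung and Yotkaew [15] or He and Yang [9]. The argument in [8] follows these stages, and a general viscosity theorem for quasi-nonexpansive maps is given by Aoyama and Kohsaka [1]. For a related split iteration with a strict contraction and no inertia, Sulaver [16, Lemmas 2.1 and 2.2] recently gave a concise argument that avoids the two cases but keeps all three stages.

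This raises a question. Can the theorem of [8] be proved

- without first showing that the sequence of iterates is bounded,
- without a convergence lemma for recursive inequalities, and
- without cases according to the monotonicity or the size of the error?

We show that it can, once its statement is amended as in Remark 3.1. If the error $r_n$ does not tend to zero, then $(\beta_1+\dots+\beta_n)(r_n-\varepsilon)$ is unbounded above for some $\varepsilon>0$, and we look only at indices where this quantity is positive and increases. Looking at indices where the error itself increases is Maingé's idea [11], and a rescaled error is examined similarly in the rate analysis of Barros *et al.* [3, Lemma 2.13]. Our contribution is the choice of weight and shift, which lets one selection of indices replace all three stages. We have not seen it used in this way before. The auxiliary estimates are known, and we include their proofs.

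Section 2 contains the definitions and two lemmas. Section 3 gives the assumptions and the algorithm, and Section 4 the convergence proof. Section 5 records an application, and Section 6 shows that the amendments cannot be omitted.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $F(S)$ for the fixed point set of a map $S$, and $\rightharpoonup$ for weak convergence.

**Definition 2.1** ([12]). A map $f:H\to H$ is a *Meir–Keeler contraction* if for every $t>0$ there is $t'>t$ such that $t\le\|x-y\|<t'$ implies $\|f(x)-f(y)\|<t$.

**Definition 2.2.** Let $S:H\to H$ have a fixed point.

(i) $S$ is *$\zeta$-demimetric* [18], where $\zeta<1$, if

$$2\langle x-Sx,x-p\rangle\ge(1-\zeta)\|x-Sx\|^2\quad\text{for all } x\in H,\ p\in F(S). \tag{2.1}$$

(ii) $S$ is *$k$-demicontractive*, where $0\le k<1$, if $\|Sx-p\|^2\le\|x-p\|^2+k\|x-Sx\|^2$ for all $x\in H$, $p\in F(S)$.

(iii) $I-S$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

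**Remark 2.1.** Expanding the square shows that (ii) is (2.1) with $\zeta=k$. The fixed point set of a demimetric map is closed and convex. Indeed, the inequality in (2.1) is affine in $p$, and a point $p$ that satisfies it for every $x$ is fixed (take $x=p$).

Besides weak sequential compactness of closed balls, the convergence proof uses only three classical facts (see [4, 12]).

- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,u-P_Cx\rangle\le0$ for all $u\in C$.
- If $B$ is maximal monotone and $\lambda>0$, then $J^B_\lambda=(I+\lambda B)^{-1}$ is a nonexpansive map defined on all of $H$.
- A Meir–Keeler contraction of $H$, in particular a strict contraction, has exactly one fixed point.

The first lemma is a form of Suzuki's [17, Proposition 2]. The second is the classical argument behind the maximality of $A+B$ (see [5]).

**Lemma 2.1.** *Let $f:H\to H$ be a Meir–Keeler contraction and $\varepsilon>0$. There is $\rho\in(0,1)$ such that $\|f(x)-f(y)\|\le\rho r$ whenever $r\ge\max\{\varepsilon,\|x-y\|\}$.*

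*Proof.* Taking $t=\|x-y\|$ in Definition 2.1 shows that $f$ is nonexpansive. Taking $t=\varepsilon/2$ then gives $h\in(\varepsilon/2,\varepsilon)$ such that points at distance at most $h$ have images at distance at most $\varepsilon/2$. Let $m=\lfloor r/h\rfloor\ge r/(2h)$. Cut the segment $[x,y]$ into $m$ pieces of length at most $h$ and one of length at most $r-mh$. Then

$$\|f(x)-f(y)\|\le r-m\Big(h-\frac\varepsilon2\Big)\le\Big(\frac12+\frac{\varepsilon}{4h}\Big)r. \qquad\square$$

**Lemma 2.2.** *Let $A:H\to H$ be monotone and Lipschitz continuous, and let $B$ be maximal monotone. Then $(A+B)^{-1}(0)$ is closed and convex. It contains $p$ whenever $z_n\rightharpoonup p$, $g_n\in(A+B)z_n$ and $g_n\to0$.*

*Proof.* We claim that $0\in(A+B)p$ if and only if

$$\langle g,z-p\rangle\ge0\quad\text{whenever } g\in(A+B)z. \tag{2.2}$$

Necessity follows from monotonicity. Conversely, for small $t>0$ the strict contraction $z\mapsto J^B_t(p-tAz)$ has a fixed point $z$, and then $(p-z)/t\in(A+B)z$. So (2.2) forces $z=p$, and $0\in(A+B)p$.

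Condition (2.2) defines a closed convex set of points $p$. For the last assertion, let $n\to\infty$ in $\langle g-g_n,z-z_n\rangle\ge0$ to get (2.2). $\square$

## 3. Main Contributions

We now fix the setting of the theorem.

**Assumptions**

- **(A1)** $L:H_1\to H_2$ is a bounded linear map between real Hilbert spaces, with adjoint $L^*$.
- **(A2)** $A:H_1\to H_1$ is monotone and $\ell$-Lipschitz for some $\ell>0$.
- **(A3)** $B:H_1\to2^{H_1}$ is maximal monotone.
- **(A4)** $f$ is a Meir–Keeler contraction of $H_1$.
- **(A5)** $T:H_1\to H_1$ is $k$-demicontractive, $S:H_2\to H_2$ is $\zeta$-demimetric, and both $I-T$ and $I-S$ are demiclosed at $0$.

**Algorithm 3.1.** Choose $u_0,u_1\in H_1$, $\lambda_1>0$, $\mu\in(0,1-k)$, $\alpha_n\in[0,1)$ and $\beta_n,\sigma_n\in(0,1)$. For $n\ge1$, compute

$$\begin{cases}
x_n=u_n+\alpha_n(u_n-u_{n-1}),\\
v_n=x_n-\delta_nL^*y_n,\quad\text{where } y_n=(I-S)Lx_n,\\
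z_n=J^B_{\lambda_n}(v_n-\lambda_nAv_n),\\
q_n=z_n-\lambda_n(Az_n-Av_n),\\
w_n=(1-\mu)q_n+\mu Tq_n,\\
u_{n+1}=\beta_nf(v_n)+(1-\beta_n)w_n.
\end{cases} \tag{3.1}$$

The step sizes are

$$\delta_n=\sigma_n\frac{(1-\zeta)\|y_n\|^2}{\|L^*y_n\|^2},\qquad
\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|v_n-z_n\|}{\|Av_n-Az_n\|}\Big\}, \tag{3.2}$$

with $\delta_n=0$ if $y_n=0$, and $\lambda_{n+1}=\lambda_n$ if $Av_n=Az_n$. We impose the following conditions.

- **(C1)** $\beta_n\to0$ and $\sum_n\beta_n=\infty$.
- **(C2)** Either (a) $\frac{\alpha_n}{\beta_n}\|u_n-u_{n-1}\|\to0$, or (b) $\frac{\alpha_n}{\beta_n}\|x_n-x_{n-1}\|\to0$.
- **(C3)** The solution set $\Gamma$ of (1.2) is nonempty.
- **(C4)** $\sup_n\sigma_n<1$, and there is $a>0$ such that $\delta_n\ge a$ whenever $y_n\ne0$.

Condition (C4) holds if the $\sigma_n$ lie in a compact subinterval of $(0,1)$, because $\|L^*y_n\|\le\|L\|\|y_n\|$.

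**Remark 3.1.** As printed, [8, Theorem 4.1] is false. We have made four amendments, each of which is already used in the proof given there.

1. The correction term in $q_n$ has Tseng's sign, as in the expansion in [8, (4.23)]. The printed algorithm has the opposite sign.
2. The relaxation of $T$ is $(1-\mu)I+\mu T$, as in [8, (4.37)]. The printed algorithm interchanges the weights.
3. $I-S$ is demiclosed at $0$. This is used for [8, (4.43)].
4. $\sup_n\sigma_n<1$. This is used to pass from (4.40) to (4.41) in [8].

Section 6 shows that none of the four can be omitted. The lower bound on $\delta_n$ is assumed in [8], and $\lambda_1>0$ and $\beta_n\in(0,1)$ are implicit there. Condition (C2) is printed in form (b) and used in form (a), so we cover both.

## 4. Convergence Analysis

Assume (A1)–(A5) and (C1)–(C4). By Remark 2.1 and Lemma 2.2, $\Gamma$ is closed and convex. Since $P_\Gamma$ is nonexpansive, $P_\Gamma f$ is a Meir–Keeler contraction. Its unique fixed point $u^*$ satisfies

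$$\langle f(u^*)-u^*,u-u^*\rangle\le0\quad\text{for all } u\in\Gamma. \tag{4.1}$$

For $p\in\Gamma$, (2.1) gives

$$2\langle L^*y_n,x_n-p\rangle=2\langle y_n,Lx_n-Lp\rangle\ge(1-\zeta)\|y_n\|^2. \tag{4.2}$$

Thus $y_n\neq0$ implies $L^*y_n\ne0$, and $\delta_n$ is well defined.

The next lemma collects the standard estimates for the steps leading from $x_n$ to $w_n$ (compare [8, 20]).

**Lemma 4.1.** *Let $p\in\Gamma$.*

*(i) For all large $n$, $\|w_n-p\|\le\|v_n-p\|\le\|x_n-p\|$.*

*(ii) If $\|x_n-p\|^2-\|w_n-p\|^2\to0$ and $w_n\rightharpoonup\bar u$ along a subsequence, then $\bar u\in\Gamma$.*

*Proof.* The sequence $\lambda_n$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/\ell\}>0$. Hence $\kappa_n:=\mu\lambda_n/\lambda_{n+1}\to\mu<1$. Directly from (3.1) and (3.2),

$$\begin{gathered}
\|x_n-v_n\|^2=\sigma_n(1-\zeta)\delta_n\|y_n\|^2,\qquad \|q_n-z_n\|\le\kappa_n\|v_n-z_n\|,\\
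g_n:=(v_n-q_n)/\lambda_n\in(A+B)z_n.
\end{gathered} \tag{4.3}$$

Expand the squares, using in turn (4.2), the monotonicity inequality $\langle g_n,z_n-p\rangle\ge0$, and (2.1) for $T$:

$$\begin{aligned}
\|v_n-p\|^2&\le\|x_n-p\|^2-(1-\sigma_n)(1-\zeta)\delta_n\|y_n\|^2,\\[2pt]
\|q_n-p\|^2&=\|v_n-p\|^2-\|v_n-z_n\|^2+\|q_n-z_n\|^2-2\lambda_n\langle g_n,z_n-p\rangle\\
&\le\|v_n-p\|^2-(1-\kappa_n^2)\|v_n-z_n\|^2,\\[2pt]
\|w_n-p\|^2&\le\|q_n-p\|^2-\mu(1-k-\mu)\|q_n-Tq_n\|^2.
\end{aligned}$$

This proves (i).

Along the subsequence in (ii), the sum of these inequalities and (C4) show that $\delta_n\|y_n\|^2$, $y_n$, $v_n-z_n$ and $q_n-Tq_n$ tend to $0$. By (4.3) and (3.1), so do $x_n-v_n$, $q_n-z_n$, $g_n$ and $w_n-q_n$. Hence $z_n\rightharpoonup\bar u$, $q_n\rightharpoonup\bar u$ and $Lx_n\rightharpoonup L\bar u$. Lemma 2.2 and the demiclosedness in (A5) give $\bar u\in\Gamma$. $\square$

**Theorem 4.1.** *Under (A1)–(A5) and (C1)–(C4), the sequence $\{u_n\}$ of Algorithm 3.1 converges strongly to the unique point $u^*=P_\Gamma f(u^*)$.*

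*Proof.* Put $r_n=\|u_{n+1}-u^*\|$, $e_n=\|x_n-u_n\|$ and $s_n=\beta_1+\dots+\beta_n$. Suppose that $r_n\not\to0$, and fix $\varepsilon$ with $0<2\varepsilon<\limsup r_n\le\infty$. We assume (C2)(a), that is, $e_n/\beta_n\to0$. The change needed for (b) is given at the end.

*Step 1: choice of indices.* Since $s_n\to\infty$, the sequence $s_n(r_n-\varepsilon)$ is unbounded above. So it is positive and larger than its preceding term for all $n$ in an infinite set $\mathcal N$. As $s_n=s_{n-1}+\beta_n$, these $n$ satisfy $r_n>\varepsilon$ and $s_{n-1}(r_{n-1}-r_n)<\beta_nr_n$. Since $\|x_n-u^*\|\le r_{n-1}+e_n$, we obtain

$$r_n>\varepsilon\quad\text{and}\quad\|x_n-u^*\|\le(1+\beta_n\eta_n)r_n\qquad(n\in\mathcal N), \tag{4.4}$$

where $\eta_n=1/s_{n-1}+e_n/(\varepsilon\beta_n)\to0$.

*Step 2: the key inequality.* Take $\rho$ from Lemma 2.1 for this $\varepsilon$, and let $n\in\mathcal N$ be large. By Lemma 4.1(i), both $v_n$ and $w_n$ lie within $(1+\beta_n\eta_n)r_n$ of $u^*$. Take the inner product of

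$$u_{n+1}-u^*=\beta_n\big(f(v_n)-f(u^*)\big)+(1-\beta_n)(w_n-u^*)+\beta_n\big(f(u^*)-u^*\big)$$

with $u_{n+1}-u^*$. Lemma 2.1 and the Cauchy–Schwarz inequality give

$$r_n^2\le\big(1-(1-\rho)\beta_n\big)(1+\beta_n\eta_n)r_n^2+\beta_n\langle f(u^*)-u^*,u_{n+1}-u^*\rangle.$$

Cancelling $r_n^2$ and dividing by $\beta_n$, we find

$$(1-\rho-\eta_n)\,r_n^2\le\langle f(u^*)-u^*,u_{n+1}-u^*\rangle. \tag{4.5}$$

*Step 3: the contradiction.* All bounds and limits in this step are along $\mathcal N$. The right side of (4.5) is at most $\|f(u^*)-u^*\|\,r_n$, so $r_n$ is bounded. Hence $x_n$, $v_n$, $w_n$ and $f(v_n)$ are bounded, and $u_{n+1}-w_n=\beta_n(f(v_n)-w_n)\to0$. Therefore

$$r_n-o(1)\le\|w_n-u^*\|\le\|x_n-u^*\|\le r_n+o(1),$$

and so $\|x_n-u^*\|^2-\|w_n-u^*\|^2\to0$. Pass to a subsequence with $w_n\rightharpoonup\bar u$. Then $u_{n+1}\rightharpoonup\bar u$, and $\bar u\in\Gamma$ by Lemma 4.1(ii). Now (4.5) and (4.1) give the contradiction

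$$0<(1-\rho)\varepsilon^2\le\langle f(u^*)-u^*,\bar u-u^*\rangle\le0.$$

*Form (b) of (C2).* Condition (C2) was used only to obtain (4.4), so we derive (4.4) again. Put $d_n=\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$. The identity $x_n-u_n=\frac{\alpha_n}{1+\alpha_n}(x_n-u_{n-1})$ gives $e_n\le\frac12e_{n-1}+d_n$, so $e_n\to0$.

Apply the selection of Step 1 to $s_n(R_n-2\varepsilon)$, where $R_n=r_n+e_n$. It gives infinitely many $n$ with $R_n>2\varepsilon$ and $R_{n-1}\le R_n+\beta_nR_n/s_{n-1}$. For large such $n$ we have $e_n<\varepsilon<r_n$, and

$$\|x_n-u^*\|\le r_{n-1}+e_n\le R_{n-1}-e_n+2d_n\le r_n+\frac{2\beta_nr_n}{s_{n-1}}+2d_n.$$

Thus (4.4) holds with $\eta_n=2/s_{n-1}+2d_n/(\varepsilon\beta_n)\to0$. $\square$

Taking $f\equiv0$ gives the minimum-norm version.

**Corollary 4.1.** *Under (A1)–(A3), (A5) and (C1)–(C4), the sequence of Algorithm 3.1 with $f\equiv0$ converges strongly to $P_\Gamma(0)$.*

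**Remark 4.1.** The weight $s_n$ makes $\mathcal N$ infinite even when $r_n$ decreases to a positive limit, which is the case usually left to Xu's lemma. Its only cost is the vanishing term $1/s_{n-1}$ in $\eta_n$. The shift by $\varepsilon$ keeps the selected errors away from $0$, so that one constant $\rho$ serves for the Meir–Keeler map. Finally, (4.5) is derived without any bound on the iterates, which is why it can replace the boundedness lemma [8, Lemma 4.6].

## 5. Applications

**The split linear inverse problem.** Let $\mathcal F:H_1\to\mathbb R$ be convex with a Lipschitz continuous gradient, and let $\mathcal G:H_1\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $L$ be as in (A1), and let $S:H_2\to H_2$ be nonexpansive. Following [8], consider the problem

$$\text{find } u\in\operatorname{argmin}(\mathcal F+\mathcal G)\text{ with } Lu\in F(S). \tag{5.1}$$

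The LASSO objective is the case $\mathcal F(u)=\frac12\|Du-z\|_2^2$ and $\mathcal G(u)=\gamma\|u\|_1$ on $\mathbb R^N$, with $\gamma>0$.

**Corollary 5.1.** *Suppose that the solution set $\Psi$ of (5.1) is nonempty. In Algorithm 3.1 take $A=\nabla\mathcal F$, $B=\partial\mathcal G$, $T=I$ and $k=\zeta=0$. If (A4), (C1), (C2) and (C4) hold, then $u_n$ converges strongly to the unique fixed point of $P_\Psi f$.*

*Proof.* The following facts are standard [4]. The gradient $\nabla\mathcal F$ is monotone, $\partial\mathcal G$ is maximal monotone, and the zeros of their sum are the minimizers of $\mathcal F+\mathcal G$. Also, $I-S$ is demiclosed at $0$ for nonexpansive $S$. By Remark 2.1, $S$ is $0$-demimetric. So Theorem 4.1 applies with $\Gamma=\Psi$. $\square$

## 6. Illustrations

Each example below omits one amendment of Remark 3.1 and keeps the other three. In all of them $\alpha_n=0$, $\zeta=0$, $B=0$ and $\Gamma=\{0\}$. Moreover $\delta_n$ stays in a compact subinterval of $(0,1)$, as required in [8]. Unless stated otherwise, $H_1=H_2=\mathbb R$, $A=0$, $L=T=I$, $k=0$, $\lambda_1=\mu=\frac12$ and $\beta_n=\frac1{n+1}$.

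**Example 6.1** (the sign in $q_n$). Let $H_1=H_2=\mathbb C$, regarded as a real plane. Take $Ax=ix$, $S=0$, $f=0$, $\sigma_n=\frac15$ and $u_1=1$. Then $\lambda_n=\frac12$ and $v_n=\frac45u_n$. The printed formula $q_n=z_n-\lambda_n(Av_n-Az_n)$ gives $q_n=(\frac54-\frac i2)v_n$. Hence $u_{n+1}=(1-\beta_n)(1-\frac{2i}5)u_n$, and $|u_n|\to\infty$.

**Example 6.2** (the relaxation of $T$). The map $T=-3I$ is $\frac12$-demicontractive. Take $k=\frac12$, $\mu=\frac14$, $S=0$, $f=0$, $\sigma_n=\frac15$ and $u_1=1$. The printed relaxation $\mu I+(1-\mu)T$ equals $-2I$. Hence $u_{n+1}=-\frac85(1-\beta_n)u_n$, and $|u_n|\to\infty$.

**Example 6.3** (demiclosedness of $I-S$). Let $Sx=1$ for $x>1$ and $Sx=0$ for $x\le1$. This map is $0$-demimetric with $F(S)=\{0\}$. Take $f\equiv2$, $\sigma_n=\frac12$ and $u_1=2$. If $u_n>1$, then $w_n=\frac12(u_n+1)>1$, so $u_{n+1}>1$. Hence $u_n\not\to0$.

**Example 6.4** (the bound on $\sigma_n$). Take $L=2I$, $S=-I$, $f\equiv1$, $u_1=-1$ and $\sigma_n=1-\frac12 8^{-n}$. Let $\beta_n=\frac1{n+1}$ for odd $n$ and $\beta_n=8^{-n}$ for even $n$. Then $\delta_n=\sigma_n/4$ whenever $u_n\neq0$, and $t_n=(-1)^nu_n$ satisfies

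$$t_1=1,\qquad t_{n+1}=(-1)^{n+1}\beta_n+(1-\beta_n)(1-8^{-n})t_n.$$

By induction $|t_n|\le1$. It follows that $t_{n+1}\ge t_n-8^{-n}$ for odd $n$, and $t_{n+1}\ge t_n-3\cdot8^{-n}$ for even $n$. Hence $t_n\ge1-\frac37$ for all $n$, and $u_n\not\to0$.

## 7. Conclusion

We have given a short proof of the strong convergence theorem of Enyi *et al.* [8], with the four amendments of Remark 3.1 and under either form of the inertial condition. One selection of indices and the inequality (4.5) replace the boundedness induction and the lemmas on recursive inequalities. The inner steps of the algorithm enter only through Lemma 4.1, so the same argument applies to any other inner steps with those two properties.

## References

[1] Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014** (2014), Art. 17.

[2] Aoyama, K.; Toyoda, M. Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018).

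[3] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[4] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[5] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

[6] Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994), 221–239.

[7] Censor, Y.; Gibali, A.; Reich, S. Algorithms for the split variational inequality problem. *Numer. Algorithms* **59** (2012), 301–323.

[8] Enyi, C. D.; Ezeora, J. N.; Ugwunnadi, G. C.; Nwawuru, F.; Mukiawa, S. E. Generalized split feasibility problem: solution by iteration. *Carpathian J. Math.* **40** (2024), no. 3, 655–679.

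[9] He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013** (2013), Art. ID 942315.

[10] Izuchukwu, C.; Ogwo, G. N.; Mewomo, O. T. An inertial method for solving generalized split feasibility problems over the solution set of monotone variational inclusions. *Optimization* **71** (2022), no. 3, 583–611.

[11] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16** (2008), 899–912.

[12] Meir, A.; Keeler, E. A theorem on contraction mappings. *J. Math. Anal. Appl.* **28** (1969), 326–329.

[13] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[14] Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **150** (2011), 275–283.

[15] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

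[16] Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026).

[17] Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **325** (2007), 342–352.

[18] Takahashi, W. The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.* **24** (2017), no. 3, 1015–1028.

[19] Tian, M.; Jiang, B. N. Viscosity approximation methods for a class of generalized split feasibility problems with variational inequalities in Hilbert space. *Numer. Funct. Anal. Optim.* **40** (2019), 902–923.

[20] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[21] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
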